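# Interpolation Thresholds for Weighted Monotonic Metamodels

Claude

*Autonomous unpublished manuscript*

A metamodel for a deterministic computer experiment should reproduce the observed outputs. Tan (2017) projects Gaussian process (GP) sample paths onto the increasing functions with weight $1/\max\{v,B\}$, where $v$ is the posterior variance and $B$ is small. This article asks whether such weights make the metamodel interpolate. We consider the product Matérn 3/2 model, a fixed design in the interior of $[0,1]^d$, distinct outputs consistent with monotonicity, and weights $\max\{v,B\}^{-p}$ with $0<p\le(d+1)/2$. As $B\to0$, the error at a design point vanishes almost surely if and only if $p\ge d/2$. For $p=1$, its root mean square has exact order $B^{1/2}$ with one input, $1/\log(1/B)$ with two, and $1$ with three or more. Imposing interpolation as a constraint costs regularity. With positive probability, the closest increasing interpolant for $p=1$ is not Lipschitz with two inputs, is not Hölder continuous with three, and jumps with four or more. In contrast, $p>d/2$ yields Lipschitz increasing interpolants, and $p=(d+1)/2$ gives the rate $B^{1/2}$ in every dimension.

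KEY WORDS: Deterministic simulations; Gaussian process projections; Isotonic regression; Singular weights.

## 1. INTRODUCTION

The output of a deterministic simulator is known exactly at the design points, and a GP metamodel has no uncertainty there. Projecting its sample paths onto the increasing functions (Lin and Dunson 2014) enforces monotonicity but moves the paths off the data. Tan (2017) addressed this by weighting the projection with the truncated inverse of the posterior variance. He reported that near interpolation can be achieved with one or two inputs, whereas narrow intervals at the data are computationally hard to obtain with more. This article shows that the exact projection itself changes behavior between two and three inputs, and identifies weights that remove the problem.

Existing theory does not address this question. Groeneboom and Jongbloed (2010) proved that the weighted projection of a continuous function of one input is continuous. Schmid (2020) extended this to several inputs and justified approximation on grids. His weights are bounded above and below, whereas interpolation concerns the limit in which they become infinite. Astfalck et al. (2026) studied consistency and contraction of projected posteriors under general norms. Monotonic metamodels can also be built from constrained basis expansions (Maatouk and Bay 2017; Kim and Mak 2026), which do not project sample paths.

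Forcing interpolation with a singular weight is an old idea (Shepard 1968; Devroye, Györfi, and Krzyżak 1998). The closest precedent for our analysis is Calder and Slepčev (2020). They showed that minimizers of a Dirichlet energy attain prescribed values continuously when the energy is weighted by the distance to the data raised to a power $-\alpha$ with $\alpha>d-2$. The isotonic problem has no gradient penalty, and both its thresholds and the arguments needed to find them are different.

This article gives three kinds of results for weights that are powers of the posterior variance. The first is the exact order of the error at the design points, together with a limit theorem. The second is the exact modulus of continuity at the design points when interpolation is imposed as a constraint. The third is a Lipschitz bound, uniform in the truncation level, for exponents above half the number of inputs.

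Section 2 describes the model and assumptions. Section 3 studies the error at the design points, and Section 4 studies metamodels that interpolate. Section 5 gives two examples and Section 6 concludes. Proofs are in the appendices.

## 2. REVIEW OF THE WEIGHTED PROJECTION APPROACH

Let $X=[0,1]^d$. We write $|x|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $x\le z$ for the coordinatewise order. Increasing means nondecreasing in this order. The following assumptions hold throughout.

- The design $D=\{x^1,\dots,x^n\}$ lies in $(0,1)^d$.
- The outputs $y_1,\dots,y_n$ are distinct, and $y_j<y_i$ whenever $x^j\le x^i$ and $j\ne i$.
- The prior is a GP with constant mean $\lambda$ and covariance
$$\sigma^2\prod_{k=1}^d(1+u_k)e^{-u_k},\qquad u_k=\sqrt6\,|x_k-z_k|/\theta_k .\tag{1}$$
The parameters are fixed, for example at their estimates, and $\sigma^2>0$.

Let $Y$ be the posterior GP, $v(x)=\operatorname{var}Y(x)$, and $\rho(x)=\min_j|x-x^j|$. All probabilities refer to this posterior. Put
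$$\|F\|=\sup|F|+\sup|\nabla F|_1+\sup_{x\ne z}\frac{|\nabla F(x)-\nabla F(z)|_1}{|x-z|^{1/4}},\qquad K=1+\|Y\|.$$
The positive constants $c$, $C$ and $r_0$ may depend on $p$, the design, the outputs and the GP parameters. They do not depend on $B$, on the radius $r$ used below, or on the sample path. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Lemma 1.**

(a) $K$ has finite moments of all orders.

(b) If $G$ is smooth and interpolates the data, then $P(\|Y-G\|<\delta)>0$ for every $\delta>0$.

(c) The function $\sqrt v$ is Lipschitz, $v\asymp\rho^2$, and $v(x^i+z)=z^T\Sigma_iz+O(|z|^3)$, where $\Sigma_i=\operatorname{cov}\nabla Y(x^i)$ is positive definite.

For $0<p\le(d+1)/2$ and $B\ge0$, define $w_B=\max\{v,B\}^{-p}$. For $B>0$, the weighted projection is
$$f_B=\arg\min_{f\text{ increasing}}\int_X(Y-f)^2w_B .\tag{2}$$
The choice $p=1$ is that of Tan (2017). The projection of a continuous function under a continuous positive weight has a continuous version (Schmid 2020, sec. 6), and we use that version.

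We also consider the closest increasing interpolant under the untruncated weight,
$$g=\arg\min\Big\{\int_X(Y-f)^2w_0:\ f\text{ increasing},\ f(x^i)=y_i\text{ for all }i\Big\}.\tag{3}$$
It exists and is unique up to null sets (Lemma 2 in Appendix A). Our results hold for every version of $g$ that is increasing and interpolates.

All rates are expressed through
$$I_k(r)=\int_r^1\ell^{\,k-1-2p}\,d\ell .$$
For $k\ge1$, this is the order of the weight carried beyond distance $r$ by a $k$-dimensional plane through a design point.

## 3. ERROR AT THE DESIGN POINTS

An increasing function that exceeds $y_i$ at $x^i$ exceeds it on the whole orthant above $x^i$. The weight of that orthant has order $I_d(\sqrt B)$. The first theorem shows that the reciprocal
$$\epsilon_B=\frac1{I_d(\sqrt B)}\asymp\begin{cases}1,&2p<d,\\ 1/\log(1/B),&2p=d,\\ B^{\,p-d/2},&d<2p\le d+1,\end{cases}\tag{4}$$
is the exact order of the error.

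**Theorem 1.** Let $0<p\le(d+1)/2$ and fix $i$.

(a) Almost surely, $|f_B(x^i)-y_i|\le CK^2\epsilon_B$ for all $0<B\le r_0^2$.

(b) There are events $E^+$ and $E^-$ of positive probability such that, on $E^\pm$,
$$\pm\{f_B(x^i)-y_i\}\ge c\,\epsilon_B\quad\text{for all }0<B\le r_0^2 .$$

Thus $f_B(x^i)\to y_i$ almost surely if and only if $2p\ge d$. Both the root mean squared error and the standard deviation of $f_B(x^i)$ have order $\epsilon_B$. An equal-tailed credible interval at $x^i$ has length $O(\epsilon_B)$. This order is exact once its tail probability is below $\min\{P(E^+),P(E^-)\}$.

When $d\le2p<d+1$, the leading term can be identified. Let $\kappa_d$ be the volume of the Euclidean unit ball, and put
$$W_i(B)=\frac{\kappa_d}{\sqrt{\det\Sigma_i}}\times\begin{cases}(d/2)\log(1/B),&2p=d,\\[2pt] \dfrac{2p}{2p-d}\,B^{\,d/2-p},&2p>d.\end{cases}$$

**Theorem 2.** Let $d\le2p<d+1$. As $B\to0$, almost surely and in every $L^q$ with $q<\infty$,
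$$W_i(B)\{f_B(x^i)-y_i\}\to\Lambda_i=\int_{\{g=y_i\}}(Y-y_i)\,w_0 .\tag{5}$$
The integral converges absolutely, and $\Lambda_i$ takes each sign with positive probability.

The set $\{g=y_i\}$ is the block that is pooled with the design point. The limit $\Lambda_i$ is the weighted residual of this block, and it vanishes when the block has zero volume.

**Remark 1.** Suppose that monotonicity is imposed in only $m$ inputs. The projection is then computed separately on each $m$-dimensional slice. Lemma 1 remains true on a slice through a design point, and it is the only probabilistic input to Theorems 1–4. These theorems therefore hold on that slice with $m$ in place of $d$.

## 4. MONOTONIC METAMODELS THAT INTERPOLATE

### 4.1 Interpolation as a Constraint

On a fixed grid that contains the design, letting $B\to0$ enforces interpolation in any dimension. Problem (3) is the continuum counterpart of this device. The question is then how quickly $g$ leaves the value $y_i$ as we move away from $x^i$. Define
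$$\psi(r)=\frac{I_d(r)}{I_{d-1}(r)}\asymp\begin{cases}1,&2p<d-1,\\ 1/\log(1/r),&2p=d-1,\\ r^{\,2p-d+1},&d-1<2p<d,\\ r\log(1/r),&2p=d,\\ r,&2p>d.\end{cases}\tag{6}$$

**Theorem 3.** Let $0<p\le(d+1)/2$ and fix $i$.

(a) Almost surely, $|g(x)-y_i|\le CK\psi(r)$ whenever $|x-x^i|\le r\le r_0$.

(b) If $d\ge2$ or $2p>d$, then with positive probability,
$$g(x^i+r\mathbf 1)-y_i\ge c\,\psi(r)\quad\text{for all }0<r\le r_0 .$$

The ratio in (6) arises from a thin slab along a level surface of $g$ that passes at distance $r$ from $x^i$. Per unit thickness, the weight of the slab is at least of order $I_{d-1}(r)$. The weighted excess of $Y$ over $y_i$ that can raise its level is at most of order $I_d(r)$.

### 4.2 Choice of Exponent

For $d\ge2$, Theorem 3 shows that $g$ is not almost surely Lipschitz unless $2p>d$. This condition is also sufficient, although the logarithmic derivative of $w_B$ is unbounded as $B\to0$.

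**Theorem 4.** Let $d<2p\le d+1$. Almost surely,
$$|f_B(x)-f_B(z)|\le CK|x-z|\quad\text{for all }x,z\in X\text{ and }0<B\le r_0^2 .\tag{7}$$
As $B\to0$, $f_B$ converges uniformly to a version of $g$. This version is a Lipschitz increasing interpolant and satisfies $|g-Y|\le CK\sqrt v$. If $2p=d+1$, then in addition
$$|f_B(x)-Y(x)|\le CK^2\max\{v(x),B\}^{1/2}\quad\text{for all }x\in X.\tag{8}$$

Credible intervals from $g$ therefore have length $O(\sqrt{v(x)})$, like those of the GP. The theorem suggests the weight
$$w_B(x)=\max\{v(x),B\}^{-(d+1)/2},\tag{9}$$
which is the inverse variance weight when $d=1$. Isotonic regression and spline algorithms accept arbitrary positive weights, so they need no modification.

**Remark 2.** Projection under any bounded weight is a contraction in the supremum norm (Schmid 2020, prop. 2.6). Hence $\sup|f_B-F|\le\sup|Y-F|$ for every continuous increasing $F$ and every $p$. Using (9) preserves any uniform error bound available for the GP paths.

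## 5. EXAMPLES

### 5.1 Example 1: Inverse Variance Weights

Table 1 specializes Theorems 1 and 3. Each order is an upper bound for almost every path and is attained with positive probability.

*Table 1. Error of the weighted projection and modulus of the closest increasing interpolant at a design point*

| Weight | Inputs | Error of $f_B$ | Modulus of $g$ |
|---|---|---|---|
| $p=1$ | $d=1$ | $B^{1/2}$ | $r$ |
| $p=1$ | $d=2$ | $1/\log(1/B)$ | $r\log(1/r)$ |
| $p=1$ | $d=3$ | $1$ | $1/\log(1/r)$ |
| $p=1$ | $d\ge4$ | $1$ | $1$ (jump) |
| $p=(d+1)/2$ | any $d$ | $B^{1/2}$ | $r$ |

With two inputs and $p=1$, Theorem 2 gives
$$\log(1/B)\{f_B(x^i)-y_i\}\to\pi^{-1}\sqrt{\det\Sigma_i}\,\Lambda_i .$$
Asymptotically, $B$ must be squared to halve the error.

With three or more inputs, the error persists as $B\to0$. Adding knots to the spline metamodel does not remove it. For fixed $B$, the full tensor product spline projection converges in mean square to $f_B$ as the knots become dense (Tan 2017, theorem 3). Since the splines are increasing and $f_B$ is continuous, their values at the design points converge in probability to those of $f_B$.

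### 5.2 Example 2: Short Correlation Lengths

Theorem 1 does not quantify the probability of failure. The next result shows that it can be arbitrarily close to one.

**Proposition 1.** Let $0<2p<d$. Keep the design, the outputs, $\lambda$ and $\sigma^2$ fixed, and put $\theta=\vartheta\theta^0$ for a fixed $\theta^0$. As $\vartheta\to0$,
$$\sup_{B>0}|f_B(x^i)-\lambda|\to0\quad\text{in probability}.$$

Suppose that $y_i\ne\lambda$, and fix any credible level. For sufficiently short correlation lengths, the equal-tailed interval at $x^i$ then excludes the observed output for every choice of $B$.

## 6. CONCLUSIONS

This article determines when a weighted monotonic projection reproduces the data, for the Matérn model (1), interior designs and exponents $0<p\le(d+1)/2$. Inverse variance weights give Lipschitz interpolants for one input, are borderline for two, and can fail to interpolate for three or more. The weight (9) gives the one-input rates in every dimension.

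The results concern exact projections on a fixed design, and we have not tracked how the constants depend on $n$ or $d$. We have not studied design points on the boundary, frequentist coverage, or the numerical performance of (9). Since Tan (2017) observed lower coverage as the weights became more concentrated, the coverage under (9) deserves a simulation study.

## APPENDIX A: PRELIMINARY RESULTS

Write $a=2p$. Choose $\eta>0$ so that the cubes of radius $3\eta$ about the design points lie in $X$, and any two unequal values of a coordinate in the design differ by at least $3\eta$. Take $r_0\le\eta/12$. Let $\Delta$ be the smallest gap between outputs, with $\Delta=1$ if $n=1$.

A set is *upper* if its indicator is increasing on $X$, and *lower* if its complement is upper. Replacing $Y(x)$ by $-Y(\mathbf 1-x)$ preserves the assumptions, so we prove only one of each pair of symmetric statements.

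**Proof of Lemma 1.** The covariance (1) has Lipschitz second derivatives. By Kolmogorov's criterion, the prior paths have gradients that are Hölder of every order below $1/2$. A posterior path is a prior path plus a linear combination of $n$ covariance functions. Thus $Y$ is a Gaussian element of the separable Banach space obtained by completing the smooth functions under $\|\cdot\|$. Fernique's theorem gives (a).

The support of such an element is its mean plus the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008, lemma 5.1). Here that space consists of the functions in the prior space that vanish on $D$. The prior spectral density is proportional to $\prod_k(6+\theta_k^2\omega_k^2)^{-2}$, so the prior space contains all smooth functions on $X$. It also contains the posterior mean. This proves (b).

For (c), note that $|\sqrt{v(x)}-\sqrt{v(z)}|\le\operatorname{sd}\{Y(x)-Y(z)\}\le C|x-z|$. The kriging formula shows that $v$ has Lipschitz second derivatives, and Taylor's theorem at its zero $x^i$ gives the expansion. By (b), $\nabla Y(x^i)$ has full support, as does $Y(x)$ for $x\notin D$. Hence $\Sigma_i$ is positive definite and $v>0$ off $D$, which yields $v\asymp\rho^2$. ∎

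**Lemma 2.** There is a smooth interpolant with positive partial derivatives. The minimizer $g$ exists and is unique up to null sets. If $a\ge d$, then $f_B\to g$ in $L^1(X)$ as $B\to0$.

*Proof.* For small $\varepsilon>0$, the numbers $y_j'=y_j-\varepsilon\mathbf 1^Tx^j$ are ordered as the $y_j$ are. Consider the function $\max\{y_j':x^j-\eta\mathbf 1\le x\}$ on $\mathbb R^d$, where the empty maximum is $\min_j y_j'$. It is increasing and equals $y_i'$ near $x^i$. Mollifying it and adding $\varepsilon\mathbf 1^Tx$ gives the required interpolant. Its cost in (3) is finite because $\rho^{2-a}$ is integrable.

In (2) and (3), clipping a competitor to the range of $Y$ does not increase its cost. Uniformly bounded increasing functions are relatively compact in $L^1(X)$. Also, a pointwise upper limit of increasing interpolants is an increasing interpolant. Fatou's lemma now gives existence, and strict convexity gives uniqueness.

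Let $f$ be an increasing function that is the almost everywhere limit of $f_B$ along a sequence $B\to0$. Since $w_B\le w_0$, Fatou's lemma shows that its $w_0$-cost is at most that of $g$. If $f(x^i)\neq y_i$, then $|f-Y|$ is bounded away from zero on a small cube with a corner at $x^i$. For $a\ge d$, this makes the cost infinite. Thus $f$ interpolates, and $f=g$ almost everywhere. ∎

The next lemma is a form of the classical upper and lower set inequalities (Robertson, Wright, and Dykstra 1988).

**Lemma 3.** Let $f$ be the increasing projection of a bounded function $F$ under a weight $w$ that is bounded above and below. For every real $t$, lower set $L$ and upper set $U$,
$$\int_{L\cap\{f>t\}}(F-t)w\ge0,\qquad\int_{U\cap\{f<t\}}(F-t)w\le0.\tag{10}$$
The first inequality also holds for $(f,F,w)=(g,Y,w_0)$ if all design points in the closure of $L$ have outputs below $t$. The second holds for this triple if all design points in the closure of $U$ have outputs above $t$. In these cases the domain of integration has finite weight.

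*Proof.* Put $\chi=1_L\min\{1,(f-t)_+/\varepsilon\}$. The function $f-s\chi$ is increasing for $0\le s\le\varepsilon$.

When $f=g$, it also interpolates. Near any design point in the closure of $L$, the difference $g-Y$ is bounded away from zero on $L\cap\{g>t\}$. As $g$ has finite cost, this set has finite weight.

In both cases, differentiating the cost at $s=0$ gives $\int(F-f)\chi w\ge0$, and hence $\int(F-t)\chi w\ge0$. Let $\varepsilon\to0$. ∎

From now on, fix $i$ and translate so that $x^i=0$ and $y_i=0$. Put
$$Q_r=[-r,r]^d,\qquad L_0=\{z\in X:z\le\eta\mathbf 1\},\qquad U_0=\{z\in X:z\ge-\eta\mathbf 1\}.$$
A design point other than $0$ either lies in $L_0$ and has output at most $-\Delta$, or is at distance at least $2\eta$ from $L_0$. The symmetric statement holds for $U_0$. By considering the nearest design point, we obtain
$$Y\le CK\rho\ \text{ on }L_0,\qquad Y\le CK^2\rho^2\ \text{ on }L_0\setminus Q_\eta .\tag{11}$$
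The second bound uses $K\rho-\Delta\le K^2\rho^2/(4\Delta)$.

For an upper set $A$ and $h>0$, define the slab
$$S(A,h)=(A\cap L_0)\setminus(A+h\mathbf 1).$$
It is the intersection of $A$ with a lower subset of $L_0$, so Lemma 3 applies to it when $A=\{f>t\}$ and $t>0$. On any line $s\mapsto z+s\mathbf 1$, the slab occupies a parameter interval of length at most $h$. Its volume within distance $\ell$ of any point is therefore at most $Ch\ell^{d-1}$. Summing over dyadic shells about the design points gives
$$\int_{S(A,h)\cap\{\rho>r\}}\rho^{1-a}\le Ch\,I_d(r),\qquad 0<r\le1/2.\tag{12}$$

**Lemma 4.** Let $0<r\le r_0$. Suppose that $(f,F,w)=(g,Y,w_0)$ and $B=0$. Alternatively, suppose that $0<B\le r^2$ and $f$ is the increasing $w$-projection of $F$, where
$$w\asymp\max\{\rho,\sqrt B\}^{-a},\qquad |F(z)-y_j|\le2K\max\{|z-x^j|,\sqrt B\}\quad\text{for all }z,j.$$
Then either $f$ is constant on $Q_r$, or $|f|\le CK\psi(r)$ on $Q_r$.

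*Proof.* Suppose that $f$ is not constant on $Q_r$, and take $t$ with $f(-r\mathbf 1)\le t<f(r\mathbf 1)$. It suffices to show that $t\le CK\psi(r)$.

As in (11), $F\le C_1K\max\{\rho,\sqrt B\}$ on $L_0$. Since $\psi(r)\ge r$, we may assume that $t\ge2C_1Kr$. Then
$$F-t\le C_1K\rho\,1_{\{\rho>r\}}-t/2\quad\text{on }L_0 .$$
Let $A=\{f>t\}$ and $S=S(A,3r)$. By (10) and (12),
$$t\int_Sw\le CKr\,I_d(r).\tag{13}$$

To bound the weight of $S$ from below, let $r\le\ell\le\eta/6$ and $q\in[-\ell,\ell]^{d-1}$. The point $(q,0)+s\mathbf 1$ belongs to $A$ at $s=2\ell$ and does not at $s=-2\ell$. After entering $A$, this line stays in $S\cap Q_{6\ell}$ for a parameter interval of length $3r$. Thus $S\cap Q_u$ has volume at least $cru^{d-1}$ for $6r\le u\le\eta$.

Since $w(z)\ge c\max\{|z|,r\}^{-a}$,
$$\int_Sw\ge c\int_{6r}^\eta\operatorname{vol}(S\cap Q_u)\,u^{-a-1}\,du\ge cr\,I_{d-1}(r).$$
Substituting in (13) completes the proof. ∎

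## APPENDIX B: PROOFS OF THE MAIN RESULTS

Write $\Sigma=\Sigma_i$ and $\tilde w_B(z)=\max\{z^T\Sigma z,B\}^{-p}$. Lemma 1(c) gives $|w_B/\tilde w_B-1|\le C|z|$ on $Q_\eta$. Hence every $Z$ with $Z(0)=0$ satisfies
$$|Z(z)w_B(z)-\nabla Z(0)^Tz\,\tilde w_B(z)|\le C\|Z\|\,|z|^{5/4-a}\quad\text{on }Q_\eta.\tag{14}$$
The right side is integrable because $a\le d+1$.

### B.1 Proof of Theorem 1

*Part (a).* Let $0<t<f_B(0)$ and $A=\{f_B>t\}$, so that $A$ contains $[0,\eta]^d$. If $a<d+1$, then (10) and (11) give
$$c\,t\,I_d(\sqrt B)\le t\int_{A\cap L_0}w_B\le CK\int_X\rho^{1-a}\le CK,$$
as required.

For $a=d+1$, the last integral diverges, and we use cancellation. Put
$$R=\sup\{r\in[0,\eta]:-r\mathbf 1\in A\},\qquad R'=\max\{R,\sqrt B\}.$$
Let $S=S(A,h)$, where $h=3R'$ if $R<\eta$ and $h=2$ otherwise. In both cases $h\le CR'$, and $S$ contains $[0,\sqrt B]^d$ and the interior of $Q_R$. By (10),
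$$c\,tB^{-1/2}\le t\int_Sw_B\le\int_SYw_B .$$
We split the last integral into four parts.

1. On $Q_R$, the odd function $\nabla Y(0)^Tz\,\tilde w_B$ integrates to zero. By (14), this part is at most $CK$.
2. The set $Q_{R'}\setminus Q_R$ is empty unless $R'=\sqrt B$. Its contribution is at most $CKB^{(1-a+d)/2}=CK$.
3. By (12), the set $Q_\eta\setminus Q_{R'}$ contributes at most $CKhI_d(R')\le CK$.
4. By (11), the complement of $Q_\eta$ contributes at most $CK^2\int_X\rho^{2-a}\le CK^2$.

Thus $t\le CK^2\sqrt B$.

*Part (b).* Choose a smooth interpolant $G$ with $\nabla G(0)=-\Sigma\mathbf 1$. Choose also a smooth, nonnegative, nonzero function $\beta$ with compact support in $(-\eta,0)^d$. Fix $\delta\le1$ so small that $\|Z-G\|<\delta$ implies $\nabla Z(0)=-\Sigma e$ for a vector $e$ with positive entries.

Let $E^+$ be the event that $Z=Y-H\beta$ satisfies $\|Z-G\|<\delta$, where $H$ is chosen below. This event has positive probability by Lemma 1(b).

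We claim that on $E^+$, for every lower set $L$ and $0<t\le\Delta/2$,
$$\int_{U_0\cap L}(Z-t)w_B\ge-C_0-C_0\,t/\epsilon_B ,\tag{15}$$
where $C_0$ does not depend on $H$.

Fix an ellipsoid $\mathcal E=\{z^T\Sigma z\le b\}\subset Q_\eta$. On $U_0\setminus\mathcal E$, the integrand is bounded below, because $Z\ge\Delta/2$ in fixed neighborhoods of the other design points in $U_0$. On $\mathcal E$, we have $\int_{\mathcal E}w_B\le C/\epsilon_B$. Moreover,
$$\nabla Z(0)^Tz\,\tilde w_B(z)1_{\mathcal E}(z)=e^T\nabla\Psi(z),\qquad\Psi(z)=\frac12\,1_{\mathcal E}(z)\int_{z^T\Sigma z}^b\max\{u,B\}^{-p}\,du .$$
The function $\Psi$ is nonnegative and Lipschitz, with support in $\mathcal E$. A lower set meets each line in direction $e$ in an initial segment, so $\int_Le^T\nabla\Psi\ge0$. Together with (14), this proves (15).

Now take $t=\min\{\Delta/2,\epsilon_B\}$ and suppose that $f_B(0)<t$. Then $L=\{f_B<t\}$ contains the support of $\beta$. By (10) and (15),
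$$0\ge\int_{U_0\cap L}(Y-t)w_B\ge cH-2C_0 .$$
This is false for large $H$. Hence $f_B(0)\ge t\ge c\,\epsilon_B$ on $E^+$. ∎

### B.2 Proof of Theorem 2

Fix a sample path. Let $\phi$ be Lipschitz, with values in $[0,1]$, equal to one near $0$ and to zero outside $(-\Delta/2,\Delta/2)$. Both $f_B\pm s\phi(f_B)$ are increasing for small $s$, so
$$\int_X(Y-f_B)\phi(f_B)w_B=0 .$$

By Theorem 1(a) and Lemma 4, there is $0<\delta\le r_0$ such that, for small $B$, we have $\phi(f_B)=1$ on $Q_\delta$ and $\phi(f_B)=0$ within distance $\delta$ of the other design points. Therefore
$$f_B(0)\int_{Q_\delta}w_B=\int_{Q_\delta}\{Y-f_B+f_B(0)\}w_B+\int_{X\setminus Q_\delta}(Y-f_B)\phi(f_B)w_B .\tag{16}$$

The last integrand is bounded uniformly in $B$. For the preceding one, put $u=\max\{|z|,\sqrt B\}$. Lemma 4 gives $|f_B(z)-f_B(0)|\le CK\psi(u)$. That integrand is thus bounded in absolute value by
$$CK\psi(u)u^{-a}\le CK\psi(|z|)|z|^{-a},$$
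which is integrable because $d\le a<d+1$.

We have $f_B(0)\to0$ by Theorem 1(a), and $f_B\to g$ in measure by Lemma 2. By dominated convergence, the right side of (16) tends to the absolutely convergent integral $\int(Y-g)\phi(g)w_0$. Lemma 1(c) and polar coordinates give $\int_{Q_\delta}w_B\sim W_i(B)$.

It follows that $W_i(B)f_B(0)$ converges to this integral for every admissible $\phi$. Letting $\phi$ decrease to the indicator of $\{0\}$ identifies the limit as $\Lambda_i$. Theorem 1(a) and Lemma 1(a) give convergence in $L^q$, and Theorem 1(b) gives the statement about signs. ∎

### B.3 Proof of Theorem 3

Part (a) follows from Lemma 4, since $g(0)=0$.

For part (b) with $a>d$, consider paths close to the smooth interpolant of Lemma 2. Their partial derivatives are bounded below by a positive constant. For these paths $g=Y$, and $g(r\mathbf 1)\ge cr$.

It remains to treat $d\ge2$ and $a\le d$. Below, $H$ is large and $\gamma$ is small, and the constants $c$ and $C$ depend on neither until these two numbers are fixed.

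Choose a smooth interpolant that equals $H|z|_2^2-\mathbf 1^Tz$ on $Q_\eta$ and exceeds $\Delta/2$ on the closure of $U_0\setminus Q_\eta$. Put $M(z)=\max_kz_k$, and let $z_-$ be the negative part of $z$. By Lemma 1(b), with positive probability we have $Y\ge\Delta/2$ on $U_0\setminus Q_\eta$ and
$$Y(z)\ge H|z|^2+\tfrac12|z_-|-2dM(z)\quad\text{for }z\in Q_\eta\text{ with }M(z)\ge0.\tag{17}$$

Work on this event. Let $t=\gamma\psi(r)$, so that $t\le\gamma<\min\{1,\Delta/2\}$, and suppose that $g(r\mathbf 1)<t$. Put
$$L=\{g<t\},\qquad U=\{z\in U_0:M(z)>r/2\}.$$
All design points in the closure of $U$ have outputs above $t$. Lemma 3 gives
$$\int_{U\cap L}(Y-t)w_0\le0 .\tag{18}$$
We show that the positive part of this integral exceeds its negative part.

Let $V=\{z\in U\cap L:Y(z)<t\}$, which is a subset of $Q_\eta$. Define
$$R=\max\{r,\sup_VM\},\qquad\xi=8d(t+R),$$
with $R=r$ if $V$ is empty. By (17), every $z\in V$ satisfies $|z_-|\le\xi$ and $H|z|^2\le1+2d$. We can therefore ensure $\xi\le\eta/2$ by taking $H$ large and $\gamma,r_0$ small.

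*Negative part.* The integral of $w_0$ over the surface $\{M=u\}\cap Q_\eta$ is at most $CI_{d-1}(u)$. For $r/2\le u\le\eta$, we also have $uI_{d-1}(u)\le C$ and $\psi(r)\le C\psi(u)$. Thus (17) gives
$$\int_V(t-Y)w_0\le C\int_{r/2}^R(t+u)I_{d-1}(u)\,du\le CR+C\gamma\int_0^RI_d(u)\,du\le CR\{1+\gamma I_d(R)\}.\tag{19}$$

*Positive part.* There are a point $z^*\in L$ and an index $k$ with $z_k^*\ge3R/4$ and $z^*\ge-\xi\mathbf 1$. Indeed, take $z^*=r\mathbf 1$ if $R=r$, and a suitable point of $V$ otherwise. Since $L$ is a lower set, $U\cap L$ contains the box
$$\Gamma=\{z:R/2<z_k<3R/4,\ -\eta\le z_l\le-\xi\text{ for }l\ne k\}.$$
On $\Gamma$, (17) yields $Y-t\ge H|z|^2+|z|/4$. Hence
$$\int_\Gamma(Y-t)w_0\ge cR\int_{[\xi,\eta]^{d-1}}(H|q|^2+|q|)|q|^{-a}\,dq\ge cR\{H+I_d(\xi)\}.\tag{20}$$

Finally, $I_d(\xi)\ge cI_d(R)$. For $a<d$, both quantities have order one. For $a=d$, we have $I_d(u)=\log(1/u)$, and $t\le C\sqrt R$ gives $\xi\le\min\{C\sqrt R,\eta/2\}$.

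For large $H$ and small $\gamma$, the lower bound (20) therefore exceeds the upper bound (19). This contradicts (18), so $g(r\mathbf 1)\ge\gamma\psi(r)$ for all $r\le r_0$. ∎

### B.4 Proof of Theorem 4

We combine Lemma 4 with a maximum principle for increments on a grid.

Divide $X$ into $N^d$ equal cells, where $1/N\le\sqrt B$. Replace $Y$ and $w_B$ on each cell by their values at its center. The projection $f$ for these step functions is the step function given by weighted isotonic regression on the centers (Schmid 2020, theorem 3.2). Lemma 4 applies to $f$, with constants independent of $N$.

Let $e$ be one positive grid step in a coordinate direction. Let $\delta$ be the largest increment $f(x+e)-f(x)$ over the grid, and let $A$ be the set of centers $x$ that attain it. Suppose that $\delta>0$. For any positive grid step $e'$, the following two facts hold.

- If $x\in A$ and $f(x+e')=f(x)$, then $e'\ne e$ and $f(x+e'+e)\ge f(x+e')+\delta$. Thus $x+e'\in A$.
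- If $x\in A$ and $f(x+e-e')=f(x+e)$, then $e'\ne e$ and $f(x-e')\le f(x+e-e')-\delta$. Thus $x-e'\in A$.

It follows that $f+s1_A$ and $f-s1_{A+e}$ are increasing on the grid for small $s>0$. Optimality gives
$$\sum_{x\in A}w_B(x)(f-Y)(x)\ \ge\ 0\ \ge\ \sum_{x\in A}w_B(x+e)(f-Y)(x+e).$$
Subtracting and dividing by $\sum_{x\in A}w_B(x)$, we obtain
$$\delta\le\frac KN+\max_{x\in A}\left|\frac{w_B(x+e)}{w_B(x)}-1\right|\,|(f-Y)(x+e)| .\tag{21}$$

For $x\in A$, put $r=\rho(x)+\sqrt B$. By Lemma 1(c), the first factor in the maximum is at most $C/(Nr)$. The cube of radius $r$ about the design point nearest to $x$ contains both $x$ and $x+e$, so $f$ is not constant on it. If $r\le r_0$, Lemma 4 with $\psi(r)\asymp r$ bounds the second factor by $CKr$. If $r>r_0$, the same bound holds because $f$ takes values in the range of $Y$. Thus (21) gives $\delta\le CK/N$.

As $N\to\infty$, a subsequence of these step functions converges uniformly to an increasing function with Lipschitz constant at most $CK$. The discretized paths and weights also converge uniformly, so the limit minimizes (2). This proves (7).

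By (7), Lemma 2 and Theorem 1(a), $f_B$ converges uniformly to a Lipschitz version of $g$ that interpolates. Comparing $g$, $f_B$ and $Y$ with their values at the nearest design point gives
$$|g-Y|\le CK\rho,\qquad|f_B-Y|\le CK\rho+CK^2\epsilon_B .$$
Since $\rho\asymp\sqrt v$, the remaining assertions follow. ∎

### B.5 Proof of Proposition 1

In this proof, constants do not depend on $\vartheta$. Since $v\le\sigma^2$, all values $B\ge\sigma^2$ give the same projection. We may therefore assume that $B\le\sigma^2$, so that $\sigma^{-a}\le w_B\le w_0$.

If $h$ belongs to the prior reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R^d$ and vanishes on $D$, then $v(x)\ge h(x)^2/\|h\|_{\mathcal H}^2$. For $h(z)=h_0\{(z-z_0)/\vartheta\}$ with $h_0$ smooth and compactly supported, this norm depends on neither $z_0$ nor $\vartheta$.

When $\rho(x)\ge\vartheta$, take $z_0=x$ and let $h_0$ be a bump supported in $(-1,1)^d$. Otherwise, take $z_0$ to be the nearest design point. In that case let $h_0$ be the coordinate in which $|x-z_0|$ is attained, multiplied by a fixed cutoff equal to one on $[-1,1]^d$. For small $\vartheta$, these choices give
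$$v\ge c\min\{1,\rho/\vartheta\}^2 .$$
Thus $w_0\le C$ where $\rho\ge\vartheta$. Because $a<d$, the remaining set has weight at most $C\vartheta^d$.

Off $D$, the posterior mean tends to $\lambda$, the variance tends to $\sigma^2$, and the covariance between distinct points tends to zero. The second moments are uniformly bounded. Bounded convergence gives, for each fixed $t$ and each fixed lower set $L$,
$$E\int_X|Y-t|(w_0-\sigma^{-a})\to0,\qquad E\Big\{\int_L(Y-\lambda)\Big\}^2\to0 .$$
The indicators of lower sets are totally bounded in $L^2(X)$. By the Cauchy–Schwarz inequality, $\sup_L|\int_L(Y-\lambda)|\to0$ in probability. Consequently,
$$\int_L(Y-t)w_B=\sigma^{-a}(\lambda-t)\operatorname{vol}(L)+o_P(1),$$
uniformly in $L$ and $B$.

Let $t<\lambda$. The volumes of lower sets containing $x^i$ are bounded away from zero. With probability tending to one, the last integral is therefore positive for all such sets and all $B$. By (10), none of these sets can equal $\{f_B<t\}$, so $f_B(x^i)\ge t$ for all $B$. The symmetric argument for $t>\lambda$ completes the proof. ∎
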